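\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb C}\def\Z{\mathbb Z}\def\N{\mathbb N}
\def\E{\mathbb E}\def\P{\mathbb P}
\def\tr{{\rm tr}}\def\ot{{\dot\otimes}}\def\vp{\varepsilon}
\def\cA{\mathcal A}\def\cL{\mathcal L}\def\cR{\mathcal R}\def\cS{\mathcal S}

\begin{document}
\title{On systems with a Sidon tensor power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which uniformly bounded systems of scalar or matrix valued functions have a Sidon tensor power, and how many factors may be needed. For orthonormal systems of random matrices, we show that if some power is Sidon then the fifth one is. The number 5 cannot be lowered, even for unitary matrices. If adjoints are allowed, the right number is 4. The resulting Sidon constant is $O(R^2\log R)$ in terms of the randomly central Sidon constant $R$, and this order is optimal. Without any orthogonality, a bounded sequence of continuous scalar functions has a Sidon power iff it is randomly Sidon and, in $L_2$ of some probability, its terms are uniformly far from being multiples of one another. There is an analogue for unitary matrices. As an application, a continuous function on a compact invertible dynamical system generates a factor of positive entropy iff the entire orbit of one of its tensor powers is equivalent to the basis of $\ell_1$. The square suffices if the function has finite range.
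\end{abstract}

By the work of Drury, Rider and Pisier, the Sidon property of a set of characters is equivalent to several conditions that look much weaker. Bourgain and Lewko \cite{BoLe} discovered that part of this theory survives for uniformly bounded orthonormal systems, provided one passes to a tensor power, an operation that changes nothing for characters. Pisier \cite{P1} then proved that two factors suffice for subGaussian systems and four for randomly Sidon ones, and he extended both statements to matrices. One factor does not suffice \cite{BoLe,P2}.

We recall the setting of \cite{P1}. A \emph{system} is a finite or countable family $\psi=(\psi_n)$, with $\psi_n\in L_\infty(T,m;M_{d_n})$ for a probability space $(T,m)$. \emph{We always assume $\sup_n\|\psi_n\|_\infty<\infty$}, where $M_d$ carries the operator norm. The system is \emph{orthonormal} if the functions $d_n^{1/2}\psi_n(i,j)$ are. It is \emph{Sidon} with constant $\alpha$ if, for all finitely supported $(x_n)$ with $x_n\in M_{d_n}$,
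\begin{equation}\label{sid}
\sum d_n\tr|x_n|\le\alpha\,\Big\|\sum d_n\tr(x_n\psi_n)\Big\|_\infty .
\end{equation}
We write $\psi\ot\psi'$ for the system $(\psi_n(t)\psi'_n(t'))$, and call $\psi$ \emph{$\ot^k$-Sidon} if the $k$-fold product $\psi^{\ot k}$ is Sidon. Let $g_n$ be independent $d_n\times d_n$ matrices with i.i.d.\ complex Gaussian entries of variance $1/d_n$. The system is \emph{randomly Sidon} with constant $R$ if
\begin{equation}\label{rsid}
\sum d_n\tr|x_n|\le R\,\E\Big\|\sum d_n\tr(x_ng_n\psi_n)\Big\|_\infty ,
\end{equation}
and \emph{randomly central Sidon} if this holds when the $x_n$'s are scalar matrices.

Our question is the following.
\begin{center}
\emph{Which systems have a Sidon power, and how late can the first one come?}
\end{center}
For scalar orthonormal systems, the answer to the first part is ``the randomly Sidon ones'' \cite[\S2]{P1}. Whether the same answer holds for matrices is left open in \cite[Remark 5.9]{P1}. In the absence of orthogonality, or of a bounded biorthogonal system, the question does not seem to have been raised.

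In \S\ref{s1} we show that an orthonormal system with a Sidon power is $\ot^5$-Sidon, and that $\psi\ot\psi^*\ot\psi\ot\psi^*$ is then Sidon too. The relevant condition is the central one. Although it is not stated there, the same result with six factors can be extracted from Propositions 5.2 and 5.4 and Remark 5.9 of \cite{P1}.

In \S\ref{s2} we show that five factors are really needed, so that matrices behave differently from scalars. In fact we determine all the words in $\psi$ and $\psi^*$ that are forced to be Sidon. The example is not randomly Sidon, which answers the question of \cite[Remark 5.9]{P1} negatively. In \S\ref{s3} we show that our bound $R^2\log R$ for the constant is optimal, already for scalar functions of modulus one.

In \S\ref{s4} we drop orthogonality. We characterize the systems having a Sidon power among all scalar systems, and among all systems whose values are multiples of unitaries. For scalar systems, the only additional condition is a separation of the functions taken two at a time (Corollary \ref{scal}). Here the number of factors is no longer bounded.

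The last two sections contain applications. In \S\ref{s5} we treat products of large sets of matrices. In \S\ref{s6} we turn to dynamics. Following Glasner and Weiss \cite{GW}, Kerr and Li \cite{KL} characterized positive entropy by the presence of an $\ell_1$-basis along a subset of positive density of an orbit. We show that, after taking a tensor power, one obtains the whole orbit.

\section{Orthonormal systems of random matrices}\label{s1}

A \emph{word} of length $k$ is a product $\psi^{\vp_1}\ot\cdots\ot\psi^{\vp_k}$ with $\vp_i\in\{1,*\}$. We call it \emph{good} if $k\ge5$, or if $k=4$ and $\vp_2\ne\vp_3$.

\begin{thm}\label{t1}
Let $\psi$ be an orthonormal system bounded by $B$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\psi$ is $\ot^k$-Sidon for some $k$.
\item[\rm(ii)] $\psi$ is randomly central Sidon.
\item[\rm(iii)] $\psi$ is $\ot^5$-Sidon.
\end{itemize}
If {\rm(ii)} holds with constant $R$, then every good word of length $k$ is Sidon with constant at most $c(B,k)R^2\log(2+R)$.
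\end{thm}

The proof is at the end of this section. It suffices to treat finitely many indices $n$, with estimates independent of their number.

\medskip\noindent{\bf Notation.}
Let $H=\bigoplus_nM_{d_n}$ (a finite sum), with $\langle x,y\rangle=\sum d_n\tr(y_n^*x_n)$ and associated norm $\|\cdot\|_2$. Let $\|x\|=\max\|x_n\|$. Then $g=(g_n)$ is a standard complex Gaussian vector in $H$. Let $\tau$ be the normalized trace on $M_d$, so that $\E g_nzg_n^*=\tau(z)I$.

A \emph{body} is a compact absolutely convex set $K\subset H$, and $\|K\|=\max_{y\in K}\|y\|$. We write $KK'$ for the absolutely convex hull of the products $yy'$ ($y\in K$, $y'\in K'$), and $K^*$ for the set of adjoints. We say that $K$ is \emph{$\alpha$-norming} if
$$\sum d_n\tr|x_n|\le\alpha\max_{y\in K}\Big|\sum d_n\tr(x_ny_n)\Big|\qquad(x\in H).$$
We say that it is \emph{$R$-wide} if, for all scalars $c_n$ and with $cy=(c_ny_n)$,
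$$\sum d_n^2|c_n|\le R\,\E\max_{y\in K}|\langle cy,g\rangle| .$$
Let $K(\psi)$ be the body generated by the essential range of $\psi$. Then $K(\psi\ot\psi')=K(\psi)K(\psi')$. Since $g^*$ is distributed like $g$, the two properties just defined say for $K(\psi)$ that $\psi$ is Sidon, respectively randomly central Sidon. If $K$ is $R$-wide, so is $K^*$.

We will often use the Cauchy--Schwarz inequality for random matrices:
\begin{equation}\label{cs}
(\E ab^*)(\E ab^*)^*\le\|\E bb^*\|\;\E aa^* .
\end{equation}

The \emph{linear part} of a bounded Borel map $F:H\to H$ is the linear map
$$A(h)=\E[\langle h,g\rangle F(g)].$$
Thus $A(g)$ is the entrywise orthogonal projection of $F(g)$ onto the span of the entries of $g$. Let $\cA(K)$ be the set of linear parts of $K$-valued maps. For a linear map $A$ on $H$ we set
$$M(A)=\E\,g^*A(g),\qquad M'(A)=\E\,A(g)g^*,\qquad A^\sharp(h)=A(h^*)^*,$$
$$\|A\|_r=\|\E A(g)A(g)^*\|^{1/2},\qquad \|A\|_c=\|\E A(g)^*A(g)\|^{1/2}=\|A^\sharp\|_r .$$

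\begin{lem}\label{basic}
The set $\cA(K)$ is compact and absolutely convex. If $A\in\cA(K)$, then $\|A\|_r,\|A\|_c\le\|K\|$ and $A^\sharp\in\cA(K^*)$. Moreover $AS\in\cA(K)$ for any contraction $S$ of the Hilbert space $H$. If $K$ is $R$-wide, there is $A\in\cA(K)$ such that
\begin{equation}\label{trace}
\forall n\qquad\tau(M(A)_n)=\tau(M'(A)_n)=1/R .
\end{equation}
\end{lem}
\begin{proof}
The $K$-valued maps form a weak* compact absolutely convex subset of $L_\infty(H)$. The norm bounds are Bessel's inequality, and $A^\sharp$ is the linear part of $h\mapsto F(h^*)^*$. If $S$ is unitary, $AS$ is the linear part of $F\circ S$, and any contraction is an average of unitaries.

For the last assertion, note that $\sum d_n^2c_n\tau(M(A)_n)=\E\langle cF(g),g\rangle$. The supremum of the modulus over all $K$-valued $F$ is $\E\max_K|\langle cy,g\rangle|\ge R^{-1}\sum d_n^2|c_n|$. By Hahn--Banach, the compact absolutely convex set of all vectors $(\tau(M(A)_n))_n$ contains $(1/R,\dots,1/R)$.
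\end{proof}

The next lemma is a version of the Mehler kernel argument of \cite[\S1]{P1}, where the logarithm comes from a lemma of M\'ela \cite{Me}. The use of Bernstein's inequality is as in \cite{BM}.

\begin{lem}\label{prod}
Let $A\in\cA(K)$ and $A'\in\cA(K')$. For $V\in\prod U(d_n)$ let
$$Q(V)=\E[A(g)A'(g^*V)].$$
Assume that there are $\rho_n\ge\rho>0$ such that $\|Q(V)_n-\rho_nV_n\|\le\rho/4$ for all $V$ and $n$. Then $KK'$ is $\alpha$-norming with $\alpha\le c\rho^{-1}\log(2+\|K\|\|K'\|/\rho)$, where $c$ is numerical.
\end{lem}
\begin{proof}
Let $F,F'$ take values in $K,K'$ and have linear parts $A,A'$. Replacing $F(h)$ by the average of $\bar\zeta F(\zeta h)$ over $|\zeta|=1$, we may assume $F(\zeta h)=\zeta F(h)$, and likewise for $F'$. Let $P_p$ be the projection onto the Hermite polynomials of degree $p$ on the real space $H$. Then $P_1F=A$ and $P_1F'=A'$. Put $F''(h)=F'(h^*V)$. Since $h\mapsto h^*V$ is an orthogonal transformation, $P_1F''(h)=A'(h^*V)$.

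Let $g'$ be an independent copy of $g$. For $-1<s<1$, Mehler's formula gives
$$u(s):=\E\big[F(g)F''(sg+\sqrt{1-s^2}\,g')\big]=\sum_{p\ge0}s^pu_p,\qquad u_p=\E[P_pF\cdot P_pF''] .$$
Here $u(s)\in KK'$ and $u_1=Q(V)$. By \eqref{cs} and Bessel's inequality, $\|u_p\|\le\|K\|\|K'\|$.

Polynomials of degree $\le r$ satisfy $|P'(0)|\le2r\max_{[-1/2,1/2]}|P|$. So there is a measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le2r$ such that $\int P\,d\nu=P'(0)$ for all of them. Then $y=\int u\,d\nu$ lies in $2rKK'$, and
$$\|y-Q(V)\|\le2r2^{-r}\|K\|\|K'\| .$$
Take the least $r\ge1$ for which this is at most $\rho/4$. Given $x$, choose $V$ so that $\tr(x_nV_n)=\tr|x_n|$. Then $|\sum d_n\tr(x_ny_n)|\ge(\rho/2)\sum d_n\tr|x_n|$, and we may take $\alpha=4r/\rho$.
\end{proof}

Given a system $\theta$ with values in a body $K'$, we define two averaging operations:
\begin{equation}\label{LR}
\cL A(h)=\int\theta(t)A(\theta(t)^*h)\,dm(t),\qquad \cR A(h)=\int A(h\theta(t)^*)\theta(t)\,dm(t).
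\end{equation}

\begin{lem}\label{tw}
If $A\in\cA(K)$, then $\cL A\in\cA(\|K'\|K'K)$ and $\cR A\in\cA(\|K'\|KK')$. If $\theta$ is orthonormal, then
$$\cL A(h)=hM(A),\qquad\cR A(h)=M'(A)h .$$
\end{lem}
\begin{proof}
By Lemma \ref{basic} the integrands belong to the indicated compact convex sets. Orthonormality means that $\int\theta_n\,d_j\tr(\theta_j^*z)\,dm=\delta_{nj}z$ for $z\in M_{d_j}$. Since $\langle\theta^*h,g\rangle=\sum_jd_j\tr(\theta_j^*h_jg_j^*)$, we get $\int\theta\,\langle\theta^*h,g\rangle\,dm=hg^*$. Therefore
$$\cL A(h)=\E\int\theta\,\langle\theta^*h,g\rangle A(g)\,dm=h\,\E g^*A(g).$$
Similarly $\int\langle h\theta^*,g\rangle\,\theta\,dm=g^*h$, which gives the second formula.
\end{proof}

The hypotheses of the theorem can now be shared among different factors.

\begin{pro}\label{five}
Let $K_1,\dots,K_5$ be bodies with $\|K_i\|\le B$. Assume that $K_2$ and $K_4$ are $R$-wide, and that each of $K_1,K_3,K_5$ contains the values of an orthonormal system. Then
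$$K_1K_2K_3K_4K_5\quad\text{and}\quad K_1K_2K_2^*K_5$$
are $\alpha$-norming with $\alpha\le c(B)R^2\log(2+R)$.
\end{pro}
\begin{proof}
Let $\cL_i,\cR_i$ be the operations associated with the system in $K_i$. Choose $A\in\cA(K_2)$ and $A'\in\cA(K_4)$ satisfying \eqref{trace}, and put $M=M(A)$. By Lemma \ref{tw},
$$\cL_1A(h)=hM,\qquad\cR_3\cL_1A(h)=(\E gMg^*)h=h/R,\qquad\cR_5A'(h)=M'(A')h .$$
The last two maps lie in $\cA(B^2K_1K_2K_3)$ and $\cA(BK_4K_5)$. For this pair
$$Q(V)=R^{-1}\E[gM'(A')g^*]V=R^{-2}V,$$
and Lemma \ref{prod} applies with $\rho=R^{-2}$.

For the second product we use $\cL_1A\in\cA(BK_1K_2)$ and $\cR_5A^\sharp\in\cA(BK_2^*K_5)$. Since $M'(A^\sharp)=M^*$, we now have $Q(V)_n=\tau(M_nM_n^*)V_n$, and $\tau(M_nM_n^*)\ge|\tau(M_n)|^2=R^{-2}$.
\end{proof}

The converse direction is known (see \cite[\S7]{BoLe} and \cite[Remark 5.9]{P1}). We include the argument to make clear that it needs no orthogonality.

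\begin{lem}\label{nec}
If $K^k$ is $\alpha$-norming, then $K$ is $R$-wide with $R$ depending only on $k,\alpha,\|K\|$.
\end{lem}
\begin{proof}
We may assume $\|K\|\le1$. Recall that $\E\tr|g_n|\ge c_0d_n$ with $c_0>0$ numerical. Taking $x_n=c_ng_n^*$ shows that $K^k$ is $(\alpha/c_0)$-wide. For $y^i,z^i\in K$, telescoping gives
$$\|c(y^1\cdots y^k-z^1\cdots z^k)\|_2^2\le k\sum\nolimits_i\|c(y^i-z^i)\|_2^2 .$$
Compare the processes $\Re\langle cy^1\cdots y^k,g\rangle$ and $\sqrt k\sum_i\Re\langle cy^i,g^{(i)}\rangle$, where the $g^{(i)}$ are independent copies of $g$. By the Sudakov--Fernique inequality,
$\E\max_{K^k}|\langle cy,g\rangle|\le k^{3/2}\E\max_K|\langle cy,g\rangle|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(iii) $\Rightarrow$ (i) is trivial, and (i) $\Rightarrow$ (ii) is Lemma \ref{nec}. Assume (ii). Clearly $\psi^*$ is orthonormal. A system $\theta$ is orthonormal iff $\int\theta_nz\theta_j^*\,dm=\delta_{nj}\tau(z)I$ for all $n,j,z$, so every word in $\psi$ is orthonormal. For a word of length $k\ge5$, apply Proposition \ref{five} with the first four letters as $K_1,\dots,K_4$ and the product of the others as $K_5$. A good word of length 4 has the form $K_1K_2K_2^*K_5$.
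\end{proof}

\section{An example}\label{s2}

\begin{thm}\label{t2}
There is an orthonormal system $\psi$ with unitary values that is $\ot^5$-Sidon, and such that the only Sidon words in $\psi$ are the good ones. In particular $\psi$ is not $\ot^4$-Sidon. Moreover $\psi$ is not randomly Sidon.
\end{thm}

The reason is that a closed walk from a vertex $0$ which uses the edge $1\to2$ twice has length at least 5.

\begin{proof}
Fix $q\ge2$. Let $W\subset U(q)$ be the group generated by the unimodular scalars, the cyclic shift and ${\rm diag}(e^{2\pi ij/q})$. It acts irreducibly and has $q^2$ elements modulo scalars. The trace of a Haar unitary $u$ is subGaussian uniformly in $q$ (see \cite[\S3]{P1}). Hence $\P(|\tr u|\ge\lambda)<1/(4q^4)$ for some $\lambda\le C\sqrt{\log q}$. Choose $v\in U(q)$ such that $|\tr(vw)|<\lambda$ for all $w\in W$, and let
$$\Omega=\{u\in U(q)\mid\ |\tr(vwuw')|<\lambda\text{ and }|\tr(vwu^*w')|<\lambda\text{ for all }w,w'\in W\}.$$
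This set is open, satisfies $W\Omega=\Omega$, and has Haar measure $>1/2$. The last fact implies $\Omega\Omega=U(q)$, since $\Omega$ meets $V\Omega^{-1}$ for every unitary $V$.

For $a,b\in\Z/3\Z$, put $\Omega_{12}=\Omega$ and $\Omega_{ab}=W$ otherwise. Let $u_{ab}$ be uniformly distributed on $\Omega_{ab}$ and $s$ on $\Z/3\Z$, all independent. Define
$$\psi_q=\sum\nolimits_ae_{a,a+s}\otimes u_{a,a+s}\in U(3q).$$
The law of $u_{ab}$ is invariant under left multiplication by $W$. So $u_{ab}$ is centered and, by Schur's lemma, orthonormal. It follows that $\psi_q$ is centered and orthonormal. Taking the $\psi_q$ ($q\ge2$) independent, we obtain an orthonormal system $\psi$.

Averaging over the signs of the other two blocks, we see that $K(\psi_q)$ contains $e_{ab}\otimes\Omega_{ab}$. The walk $a\to1\to2\to1\to2\to b$ then shows that $K(\psi_q)^5$ contains $e_{ab}\otimes U(q)$ for all $a,b$. Thus $\psi_q$ is $\ot^5$-Sidon with constant 9. The $\psi_q$'s are independent and their ranges are invariant under unimodular scalars, so the norm in \eqref{sid} is additive in $q$. Hence $\psi$ is $\ot^5$-Sidon with constant 9, and all good words are Sidon by Theorem \ref{t1}.

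Now take a word of length $k$ that is not good. The $(0,0)$ block of any of its values is either zero or a product along a walk $0=a_0,a_1,\dots,a_k=0$. The $i$-th factor lies in $W$, with two exceptions:
\begin{itemize}
\item if $\vp_i=1$ and the $i$-th step is $1\to2$, it lies in $\Omega$;
\item if $\vp_i=*$ and the $i$-th step is $2\to1$, it lies in $\Omega^*$.
\end{itemize}
The first and last steps are not exceptional. Two consecutive steps with the same $\vp_i$ cannot both be exceptional. So there is at most one exceptional step. For $x=e_{00}\otimes v$, every value $y$ of the word therefore satisfies $|\tr(xy)|\le\lambda$, whereas $\tr|x|=q$. Since $q/\lambda\to\infty$, the word is not Sidon.

Lastly let $x=e_{00}\otimes I$. Modulo scalars, $\psi_qx$ takes only $3q^2$ values, and for each of them $\tr(g_q\psi_qx)$ is Gaussian with variance $1/3$. Thus $\E\|\tr(xg_q\psi_q)\|_\infty=O(\sqrt{\log q})$, and \eqref{rsid} fails.
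\end{proof}

\begin{rem}[All the exponents occur]
One may instead put $\Omega_{ab}=\Omega$ for all nine pairs, or for the three loops $(a,a)$, or for a single loop. The same count of walks shows that the first Sidon power is then respectively the second, the third or the fourth. Haar unitaries are Sidon. So for orthonormal systems the possible values of the first Sidon exponent are exactly $1,2,3,4,5$.
\end{rem}

\section{The size of the constant}\label{s3}

We now show that neither the square nor the logarithm can be removed from Theorem \ref{t1}, for any fixed number of factors.

\begin{thm}\label{t3}
For every large enough $R$ there is a finite orthonormal system of scalar functions of modulus one which is randomly Sidon with constant $R$, and whose $\ot^k$-Sidon constant is at least $c\,2^{-k}R^2\log R$ for every $k$. Here $c>0$ is numerical.
\end{thm}

We use the function behind Bourgain's lower bound for the $K$-convexity constant \cite{Bo} (see also \cite{IR}). Let $w_S$ denote the Walsh functions.

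\begin{lem}[\cite{Bo}]\label{bou}
Let $\ell\ge2$ be an integer and $\Gamma=\{-1,1\}^{\ell^2}$. Let $\cS_1$ be the family of singletons. There are a family $\cS_2$ of at most $e^{4\ell}$ sets of size $\ge3$, and a function $f$ on $\Gamma$ with spectrum in $\cS=\cS_1\cup\cS_2$, such that
$$\|f\|_\infty\le2,\qquad\sum\nolimits_{\cS}|\hat f(S)|\le e^\ell,\qquad\sum\nolimits_{\cS_1}\hat f(S)\ge\ell/4 .$$
\end{lem}
\begin{proof}
The odd function $\sin(\ell^{-1}\sum x_j)=\Im\prod_j(\cos\frac1\ell+ix_j\sin\frac1\ell)$ has linear coefficients $\ge1/(4\ell)$. The sum of the moduli of all its coefficients is at most $(1+1/\ell)^{\ell^2}\le e^\ell$. Its nonlinear part is the expectation of a random function $\pm\Lambda w_S$, where $\Lambda$ is the sum of the moduli of the nonlinear coefficients. Replace this part by the mean of $D=\lfloor e^{4\ell}\rfloor$ independent samples. By Hoeffding's inequality, the uniform error exceeds 1 with probability at most $2^{\ell^2+1}\exp(-De^{-2\ell}/2)<1$.
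\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\rho=16/R$ and $\ell=\lfloor\frac15\log(1/\rho)\rfloor$, and take $f$ from the lemma. Put $t_S=\rho$ on $\cS_1$ and $t_S=e^{4\ell}\rho$ on $\cS_2$, so that $t_S\le e^{-\ell}$. Let
$$f_r=\sum\nolimits_{\cS}t_S^{r-2}\hat f(S)w_S\qquad(r\ge0).$$
Then $f_2=f$, and $\|f_r\|_\infty\le1$ for $r\ge3$. For odd $N$, write ${\bf e}(j)=e^{2\pi ij/N}$ on $\Z_N=\Z/N\Z$. Let $\Omega$ be the set of $\omega\in\Gamma^N$ such that
\begin{equation}\label{om}
\forall u\in\Z_N\ \forall\eta\in\Gamma\qquad\Big|\sum\nolimits_{j\in\Z_N}{\bf e}(j^2+ju)f_1(\eta\omega_j)\Big|\le N .
\end{equation}
For uniform $\omega$ the summands are independent, centered, and bounded independently of $N$. By Hoeffding's inequality we may fix $N\ge\|f_0\|_\infty^2$ with $\P(\Omega^c)\le10^{-3}$. On $\Z_N\times\Gamma\times\Omega$, with its uniform probability, define
$$\psi_{j,S}(u,\eta,\omega)={\bf e}(ju)\,w_S(\eta)\,\frac{1+it_Sw_S(\omega_j)}{(1+t_S^2)^{1/2}}\qquad(j\in\Z_N,\ S\in\cS).$$
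These functions have modulus one. Integration in $(u,\eta)$ shows that they are orthonormal.

We first check \eqref{rsid}. Let $[c]=\E\|\sum c_{j,S}g_{j,S}\psi_{j,S}\|_\infty$. This norm depends only on $|c|$ and is monotone, so we may assume $c\ge0$. Let $\mathcal U$ be either $\cS_1$ or a single element of $\cS_2$, and let $t$ be the common value of $t_S$ on $\mathcal U$. Take $u=0$, $\eta=1$, and subtract the value at a fixed point of $\Omega$. This gives
$$2[c]\ge\frac t2\;\E\max_{\omega\in\Omega}\sum_{j}\sum_{S\in\mathcal U}c_{j,S}\,\Re(g_{j,S})\,w_S(\omega_j).$$
The signs $w_S(\omega_j)$ occurring here are independent on $\Gamma^N$. So there is a uniformly distributed random $\omega\in\Gamma^N$ for which they equal the signs of $\Re g_{j,S}$. Replace it by a fixed point of $\Omega$ when it falls outside $\Omega$. Each term then has expectation at least
$$c_{j,S}\big(\pi^{-1/2}-(2\P(\Omega^c))^{1/2}\big)\ge c_{j,S}/2 .$$
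Hence $\sum_j\sum_{\mathcal U}c_{j,S}\le8[c]/t$. Summing over $\mathcal U$, we get $\sum c_{j,S}\le16[c]/\rho=R[c]$.

Now let $a_{j,S}={\bf e}(j^2)(1+t_S^2)^{k/2}t_S^{-2}\hat f(S)$, so that $\sum|a_{j,S}|\ge N\ell/(4\rho^2)$. Take $k$ points $(u^p,\eta^p,\omega^p)$, and put $u=\sum u^p$ and $\eta=\prod\eta^p$. Expanding the product gives
$$\sum a_{j,S}\,\psi_{j,S}^{\ot k}=\sum_{J\subset\{1,\dots,k\}}i^{|J|}\sum_j{\bf e}(j^2+ju)\,f_{|J|}\Big(\eta\prod_{p\in J}\omega_j^p\Big).$$
For $J=\emptyset$ the inner sum is $f_0(\eta)$ times a Gauss sum of modulus $\sqrt N$, so its modulus is at most $N$. For $|J|=1$ the modulus is at most $N$ by \eqref{om}, and for $|J|\ge2$ it is at most $2N$. The $\ot^k$-Sidon constant is therefore at least $2^{-k-3}\ell\rho^{-2}$.
\end{proof}

\begin{rem}
We do not know whether the logarithm is needed for group characters.
\end{rem}

\section{Systems without orthogonality}\label{s4}

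In this section no measure is given. The $\psi_n$'s are continuous on a compact space $T$, and all norms are suprema. By Gelfand's theorem this includes the previous setting. Now $K(\psi)$ is generated by the range of $\psi$.

Let $Z_{nj}$ be the space of all $d_n\times d_j$ matrices if $n\ne j$, and the space of matrices of trace zero if $n=j$.

\begin{dfn}
A probability $\mu$ on $T$ is \emph{mixing} for $\psi$ if there are $\gamma<1$ and numbers $c_n$, with $\inf c_n>0$, such that the following holds for $\theta_n=\psi_n/c_n$. First,
$$\int\theta_n\theta_n^*\,d\mu=\int\theta_n^*\theta_n\,d\mu=I.$$
Secondly, for all $n,j$, the maps
$$\Phi_{nj}(z)=\int\theta_nz\theta_j^*\,d\mu,\qquad\Phi^\dagger_{nj}(z)=\int\theta_n^*z\theta_j\,d\mu$$
have norm $\le\gamma$ on $Z_{nj}$ equipped with the operator norm.
\end{dfn}

Orthonormality of $\theta$ is the case $\gamma=0$. The condition involves only two indices at a time. It is an operator norm relative of the spectral gap and separation conditions for quantum expanders in \cite{P4}.

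\begin{thm}\label{t4}
Consider the following properties of a system $\psi$.
\begin{itemize}
\item[\rm(i)] $\psi$ is $\ot^k$-Sidon for some $k$.
\item[\rm(ii)] $\psi$ is randomly central Sidon, and for some $p$ there is a probability on $T^p$ that is mixing for $\psi^{\ot p}$.
\end{itemize}
Then {\rm(ii)} implies {\rm(i)}. If every $\psi_n(t)$ is a scalar multiple of a unitary, the two are equivalent.
\end{thm}

The main point is that iterating the operations \eqref{LR} can replace orthonormality.

\begin{lem}\label{iter}
Let $\theta,\mu,\gamma$ be as in the definition, and let $\cL,\cR$ be the associated operations. If $A\in\cA(K)$ satisfies \eqref{trace}, then for all $l\ge1$
$$\|\cR^l\cL^{2l}A-R^{-1}{\rm Id}\|_r\le5\|K\|\gamma^{l/2}.$$
\end{lem}
\begin{proof}
The maps $\Phi_{nj}$ and $\Phi_{nj}^\dagger$ preserve $Z_{nj}$, and are mutually adjoint for the Hilbert--Schmidt product. The eigenvalues of $\Phi_{nj}^\dagger\Phi_{nj}$ on $Z_{nj}$ are at most $\gamma^2$. Hence $\Phi_{nj}$ also has norm $\le\gamma$ on $Z_{nj}$ for the Hilbert--Schmidt norm.

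Put $M=M(A)$, $A_0(h)=hM$ and $E=A-A_0$. By \eqref{cs}, $\|A_0\|_r\le\|M\|\le\|A\|_c\le\|K\|$. So $\|E\|_r\le2\|K\|$. Also $M(E)=0$ and $\cL A_0=A_0$.

Fix $n$. For each $j$, each $a\le d_j$ and each $b\le d_n$, define a $d_n\times d_j$ matrix by
$$z_{jab}\,\xi=d_j^{-1/2}E(\xi e_a^*)_n\,e_b\qquad(\xi\in\C^{d_j}),$$
where $\xi e_a^*$ is placed in the $j$-th block of $H$. Direct computation gives
$$\E\,E(g)_nE(g)_n^*=\sum z_{jab}z_{jab}^*,\qquad\tr\,z_{nab}=d_n^{1/2}M(E)_n(a,b)=0 .$$
Thus $z_{jab}\in Z_{nj}$. Moreover, replacing $E$ by $\cL E$ replaces $z_{jab}$ by $\Phi_{nj}(z_{jab})$. Let
$$Y_l=\sum\nolimits_{j,a,b}\Phi_{nj}^l(z_{jab})\,\Phi_{nj}^l(z_{jab})^* .$$
The Hilbert--Schmidt bound gives $\tau(Y_l)\le\gamma^{2l}\|Y_0\|$. By \eqref{cs}, $Y_{l+1}\le\Phi_{nn}(Y_l)$. In particular $\|Y_l\|\le\|Y_0\|$, and
$$Y_{2l}\le\Phi_{nn}^l(Y_l)=\tau(Y_l)I+\Phi_{nn}^l\big(Y_l-\tau(Y_l)I\big)\le2\gamma^l\|Y_0\|\,I .$$
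Since $n$ was arbitrary, $\|\cL^{2l}E\|_r\le3\|K\|\gamma^{l/2}$.

Next, $\cR$ does not increase $\|\cdot\|_r$. Indeed, for any linear map $D$, \eqref{cs} gives
$$\E\,\cR D(g)\,\cR D(g)^*\le\E\int D(g\theta^*)D(g\theta^*)^*d\mu=\E D(g)D(g)^* .$$
The equality holds because $\E\int|\langle g\theta^*,h\rangle|^2d\mu=\int\|h\theta\|_2^2\,d\mu=\|h\|_2^2$ for all $h$.

Finally $\cR^lA_0(h)_n=h_n(\Phi_{nn}^\dagger)^l(M_n)$, and $\|(\Phi_{nn}^\dagger)^l(M_n)-R^{-1}I\|\le2\|K\|\gamma^l$ by \eqref{trace}. Adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Assume (ii), with randomly central Sidon constant $R$. Let $\theta_n=\psi_n^{\ot p}/c_n$, $K=K(\psi)$ and $J=K(\theta)$. Choose $l$, independent of the finite set of indices, so that $5\|K\|\gamma^{l/2}\le1/(10R)$. Lemmas \ref{basic}, \ref{tw} and \ref{iter} give
$$A_1\in\cA(\|J\|^{3l}J^{2l}KJ^l)\quad\text{with}\quad\|A_1-R^{-1}{\rm Id}\|_r\le1/(10R).$$
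The adjoint system satisfies the same hypotheses. Applying the same argument to it, followed by $\sharp$, we get
$$A_2\in\cA(\|J\|^{3l}J^lKJ^{2l})\quad\text{with}\quad\|A_2-R^{-1}{\rm Id}\|_c\le1/(10R).$$
We have $\|{\rm Id}\|_r=\|{\rm Id}\|_c=1$, and $g^*V$ is distributed like $g$. So \eqref{cs} yields
$$\|\E[A_1(g)A_2(g^*V)]-R^{-2}V\|\le\big(\tfrac2{10}+\tfrac1{100}\big)R^{-2}\le R^{-2}/4 .$$
By Lemma \ref{prod}, the system $(c_n^{-6l}\psi_n^{\ot k})$ is Sidon for $k=6lp+2$. Since $\inf c_n>0$, (i) follows.

Conversely, assume that $\Psi=\psi^{\ot k}$ is Sidon with constant $\alpha$, and that its values are multiples of unitaries. We may assume $\|\psi_n\|_\infty\le1$. Let $G=\prod U(d_n)$, with coordinates $V_n$. The map
$$\sum d_n\tr(x_n\Psi_n)\mapsto\sum d_n\tr(x_nV_n)$$
has norm $\le\alpha$ into $C(G)$, and hence 2-summing norm $\le\alpha$ into $L_2(G)$. Pietsch's theorem gives a probability $\nu$ on $T^k$ such that
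\begin{equation}\label{pie}
\Big\|\sum d_n\tr(x_nV_n)\Big\|_{L_2(G)}\le\alpha\Big\|\sum d_n\tr(x_n\Psi_n)\Big\|_{L_2(\nu)} .
\end{equation}
Thus the Gram matrix of the entries of $\Psi$, minus $\alpha^{-2}$ times that of the entries of $V$, is positive semidefinite. It is therefore the Gram matrix of the entries of some random matrices $b_n$. Hence
$$\int\Psi_nz\Psi_j^*\,d\nu=\alpha^{-2}\delta_{nj}\tau(z)I+\E\,b_nzb_j^*,$$
and likewise for the adjoints. By assumption $\int\Psi_n\Psi_n^*d\nu=\int\Psi_n^*\Psi_nd\nu=c_n^2I$ for some $0\le c_n\le1$. So $\E b_nb_n^*=\E b_n^*b_n=(c_n^2-\alpha^{-2})I$, and in particular $c_n\ge1/\alpha$. For $z\in Z_{nj}$, \eqref{cs} gives
$$\Big\|\int\Psi_nz\Psi_j^*d\nu\Big\|\le(c_n^2-\alpha^{-2})^{1/2}(c_j^2-\alpha^{-2})^{1/2}\|z\|\le(1-\alpha^{-2})c_nc_j\|z\|,$$
and likewise for the adjoints. So $\nu$ is mixing.
\end{proof}

For scalar functions the criterion can be read on $T$ itself.

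\begin{cor}\label{scal}
A bounded sequence $(\psi_n)$ in $C(T)$ is $\ot^k$-Sidon for some $k$ iff it is randomly Sidon and there is a probability $\mu$ on $T$ such that
\begin{equation}\label{sep}
\inf_{n\ne j}\ \inf_{\lambda\in\C}\ \|\psi_n-\lambda\psi_j\|_{L_2(\mu)}>0 .
\end{equation}
\end{cor}
\begin{proof}
Assume $\|\psi_n\|_\infty\le1$. Let $\eta>0$ be the infimum in \eqref{sep}. Then $c_n=\|\psi_n\|_{L_2(\mu)}\ge\eta$, and $|\int\psi_n\bar\psi_j\,d\mu|\le(1-\eta^2)^{1/2}c_nc_j$ for $n\ne j$. So $\mu$ is mixing and the theorem applies.

Conversely, let $\nu$ be as in \eqref{pie}, and let $\mu$ be the mean of its $k$ marginals. By \eqref{pie}, $\|\psi_j\|_{L_2(\mu)}\ge1/\alpha$. So the best $\lambda$ in \eqref{sep} satisfies $|\lambda|\le\alpha$. By \eqref{pie} again and by telescoping,
$$1/\alpha\le\|\psi_n^{\ot k}-\lambda^k\psi_j^{\ot k}\|_{L_2(\nu)}\le k\alpha^{k-1}\|\psi_n-\lambda\psi_j\|_{L_2(\mu)} .$$
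The randomly Sidon property follows from Lemma \ref{nec}.
\end{proof}

\begin{rem}[Separation in the uniform norm is not enough]
Let $T$ be the disjoint union of $\{-1,1\}^\N$ and $\N\cup\{\infty\}$. On the first part, let $\psi_{2i-1}$ and $\psi_{2i}$ both equal the $i$-th coordinate. On the second, let $\psi_{2i-1}=0$ and $\psi_{2i}=1_{\{i\}}$. This sequence is randomly Sidon and satisfies \eqref{sep} with the uniform norm. But $\|\sum_{i\le N}(\psi_{2i}^{\ot k}-\psi_{2i-1}^{\ot k})\|_\infty\le1$ for all $k$ and $N$.
\end{rem}

\section{Large sets of matrices}\label{s5}

For a compact set $S\subset H$, let $w(S)=\E\max_{y\in S}|\langle y,g\rangle|$. Let ${\rm sep}(S,\delta)$ be the largest number of points of $S$ at mutual distance $>\delta$ in the operator norm. The next lemma is a routine combination of Sudakov's minoration with the usual proof of its dual form (see \cite[\S3.3]{LT}).

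\begin{lem}\label{ent}
Let $D=\dim H$, and assume $\|y\|\le B$ on $S$.
\begin{itemize}
\item[\rm(a)] If ${\rm sep}(S,\delta)\ge e^{cD}$, then $w(S)\ge c'D$, where $c'=c'(c,\delta)>0$.
\item[\rm(b)] If $w(S)\ge cD$, then $\log{\rm sep}(S,c/2)\ge(c/2B)^2D-1$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Since $\E\|g_n\|$ is bounded independently of $d_n$, there is $\lambda=\lambda(c)$ with $\P(\|g_n\|\le\lambda)\ge e^{-c/4}$. Hence $\P(\|g\|\le\lambda)\ge e^{-cD/4}$. By symmetry,
$$\P(\|g-v\|\le\lambda)\ge\exp(-\|v\|_2^2-cD/4)\qquad(v\in H).$$
Let $\vp=\delta\sqrt c/(4\lambda)$. Suppose that $\delta$-separated points $y^i$ satisfy $\|y^i-y\|_2\le\vp\sqrt D$ for some $y$. The events corresponding to $v=2\lambda\delta^{-1}(y^i-y)$ are disjoint, so there are at most $e^{cD/2}$ such points. Hence $S$ contains at least $e^{cD/2}$ points at mutual $\|\cdot\|_2$-distance $>\vp\sqrt D$, and Sudakov's minoration concludes.

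(b) Approximating by a maximal $\delta$-separated subset, we find
$$w(S)\le\delta D+B\sqrt D\,(1+\log{\rm sep}(S,\delta))^{1/2}.$$
Take $\delta=c/2$.
\end{proof}

\begin{cor}\label{sets}
Let $S\subset M_d$ be compact and bounded by $B$. Assume that $S$ contains the values of an orthonormal random matrix (for instance, that it contains an irreducible compact subgroup of $U(d)$). If ${\rm sep}(S,\delta)\ge e^{cd^2}$, then for all $x\in M_d$
$$\tr|x|\le\alpha\max_{s_i\in S}|\tr(xs_1s_2s_3s_4s_5)|,\qquad\tr|x|\le\alpha\max_{s_i\in S}|\tr(xs_1s_2^*s_3s_4^*)|,$$
where $\alpha$ depends only on $B,c,\delta$. Neither inequality holds in general with fewer factors.
\end{cor}
\begin{proof}
By Lemma \ref{ent}(a), the body generated by $S$ is $R$-wide with $R=R(c,\delta)$, and Proposition \ref{five} applies. By Lemmas \ref{nec} and \ref{ent}(b), the essential range of the matrix $\psi_q$ of \S\ref{s2} satisfies the hypotheses for large $q$, with $c,\delta$ independent of $q$. This proves the last assertion.
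\end{proof}

\begin{rem}
The second inequality is reminiscent of Bogolyubov's lemma on $A-A+A-A$. For the case where $S$ is a group, see \cite[\S6]{P1} and \cite{P3}.

As an example, let $S$ be any family of at least $2^{cd^2}$ matrices with entries $\pm d^{-1/2}$ and norm $\le B$, stable under sign changes of rows and of columns. Random sign changes of one element give an orthonormal random matrix. Counting Hamming balls gives the required separated subset. So the corollary applies. By comparison, \cite[\S4]{P1} obtains two factors for the family of \emph{all} such matrices, with a suitable numerical $B$.
\end{rem}

\section{Orbits of continuous functions}\label{s6}

Let $\sigma$ be a homeomorphism of a compact metric space $T$. Let $f\in C(T)$ and $\psi_n=f\circ\sigma^n$ for $n\in\Z$. The factor generated by $f$ is the shift on $\{(\psi_n(t))_n\mid t\in T\}\subset\C^\Z$. Let $h(f)$ be its topological entropy. Note that $\psi^{\ot k}$ is the orbit of $f\otimes\cdots\otimes f$ under $\sigma\times\cdots\times\sigma$.

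\begin{thm}\label{t6}
We have $h(f)>0$ iff $(\psi_n)_{n\in\Z}$ is $\ot^k$-Sidon for some $k$. If $f$ takes finitely many values, one can take $k=2$.
\end{thm}
\begin{proof}
We may replace $T$ by the factor. Let $S_N\subset\C^N$ be the range of $(\psi_1,\dots,\psi_N)$. By the definition of entropy through separated sets, $h(f)>0$ iff there are $c,\delta>0$ such that ${\rm sep}(S_N,\delta)\ge e^{cN}$ for infinitely many $N$. So the ``if'' part follows from Lemmas \ref{nec} and \ref{ent}(b).

Assume $h(f)>0$. The norm $[a]=\E\|\sum a_ng_n\psi_n\|_\infty$ depends only on $|a|$, and it is monotone and translation invariant. By Lemma \ref{ent}(a), $[1_{\{1,\dots,N\}}]\ge c'N$ for infinitely many $N$. Let $a\ge0$ be supported in an interval of length $p$. A sum of $N+p$ translates of $a$ dominates $(\sum a_n)1_{\{1,\dots,N\}}$. Letting $N\to\infty$, we get $[a]\ge c'\sum a_n$. Thus $(\psi_n)$ is randomly Sidon.

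By the variational principle there is an ergodic invariant probability $\mu$ of positive entropy. Write $f=f_0+f_1$, where $f_0$ is the conditional expectation of $f$ on the Pinsker $\sigma$-algebra. Since the $\psi_n$'s generate the Borel sets, $f_1\ne0$. By the Rokhlin--Sinai theorem \cite{RS}, a function orthogonal to all Pinsker measurable functions has an absolutely continuous spectral measure. The Fourier coefficients of a nonzero positive measure of this kind tend to $0$, and for $n\ne0$ their modulus is less than its mass. Therefore
$$\sup_{n\ne0}|\langle\psi_n,\psi_0\rangle|\le\|f_0\|_2^2+\sup_{n\ne0}|\langle f_1\circ\sigma^n,f_1\rangle|<\|f\|_2^2 .$$
This gives \eqref{sep}, and Corollary \ref{scal} applies.

Now assume that $f$ has finite range. Let $\varphi_n=\psi_n-\E_\mu(\psi_n\mid\psi_j,\ j<n)$. Since $\mu$ has positive entropy, $\varphi_0\ne0$. Put $a_n=\int\psi_n\bar\varphi_0\,d\mu$. Then $a_n=0$ for $n<0$, $a_0>0$, and $a\in\ell_2$ by Bessel's inequality. So $\hat a(z)=\sum a_nz^n$ is a nonzero element of the Hardy space $H^2$, and hence is nonzero a.e.\ on the circle.

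For $p\in\Z$, define $b^p\in\ell_1(\Z)$ by $b^p_n=a_na_{n-p}$. For $|\zeta|=1$, the numbers $\sum_nb_n^p\zeta^n$ ($p\in\Z$) are the Fourier coefficients of $z\mapsto\hat a(\zeta z)\hat a(\bar z)$. So they do not all vanish. By compactness and Wiener's lemma, there are a finite set $P$ and $e^p\in\ell_1(\Z)$ such that
$$\sum\nolimits_{p\in P}b^p*e^p=\delta_0 .$$
Let $\beta=\sum_P\|e^p\|_1$.

By Azuma's inequality, the bounded martingale differences $\bar\varphi_n$ are subGaussian. Hence \cite[Theorem 1.7 and Corollary 1.11]{P1} give the following. For each $\delta>0$ there is $C_\delta$ such that, for every finitely supported matrix $(u_{ij})$ of norm $\le\beta$ on $\ell_2$, we can write $\sum u_{ij}\bar\varphi_i\otimes\bar\varphi_j=t+r$ with
$$\|t\|_{L_1(\mu\times\mu)}\le C_\delta,\qquad\Big|\int r\,(h\otimes h')\,d\mu\,d\mu\Big|\le\delta\|h\|_\infty\|h'\|_\infty\quad(h,h'\in L_\infty(\mu)).$$
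Given a finitely supported $(x_n)$, choose $|\vp_n|\le1$ with $\vp_nx_n=|x_n|$. Set $u_{i,i+p}=(e^p*\vp)_i$ for $p\in P$, and $u_{ij}=0$ otherwise. This matrix has norm $\le\beta$, and
$$\sum\nolimits_{i,j}u_{ij}\int\psi_n\bar\varphi_i\,d\mu\int\psi_n\bar\varphi_j\,d\mu=\sum\nolimits_{p\in P}(b^p*e^p*\vp)_n=\vp_n,$$
with absolute convergence. Apply the decomposition to the finite square truncations of $(u_{ij})$, and pass to the limit. We obtain
$$\sum|x_n|\le C_\delta\Big\|\sum x_n\psi_n\otimes\psi_n\Big\|_\infty+\delta\|f\|_\infty^2\sum|x_n| .$$
It remains to take $\delta\|f\|_\infty^2=1/2$.
\end{proof}

\begin{rem}[On the number of factors]
One factor is not enough, even for a function with finite range. Indeed, $f(t)=t_0-t_1$ on $\{0,1\}^\Z$ has $h(f)>0$ and bounded ergodic sums.

For general $f$ there is no bound on $k$. Let $T$ be the set of sequences $(t_n)_{n\in\Z}$ bounded by 1 with spectrum in $[-2\pi/p,2\pi/p]$. Let $\sigma$ be the shift and $f(t)=t_0$. Interpolation with the kernel $(\sin(\pi n/p)/(\pi n/p))^2$ shows that the values $t_{pj}$ can be prescribed freely in the unit disc. So $h(f)>0$. A product of $k$ elements of $T$ has spectrum in $[-2\pi k/p,2\pi k/p]$. If $k<p/2$, all these products are annihilated by one nonzero element of $\ell_1(\Z)$, so the orbit is not $\ot^k$-Sidon. In particular, the exponent in Theorem \ref{t4} and Corollary \ref{scal} cannot be bounded either.
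\end{rem}

\end{document}
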